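# A Square-Root Law Limits the Precision of PINNs, and a Barycentric Layer Breaks It

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed neural networks (PINNs) miss machine precision even when the solution is analytic and a small network could represent it. Liu et al. found experimentally that the multi-layer perceptron (MLP) is itself an obstacle, and that a **Barycentric Weight Layer (BWLer)** relieves it. We prove both findings for gradient descent.

A randomly initialized tanh MLP, with all layers trained, first reaches $L^2$ error $\varepsilon$ after $\varepsilon^{-2+o(1)}$ steps. The exponent is the same for every depth, dimension, Lipschitz domain, stable linear PDE and analytic solution. The law holds at all widths $m\ge\varepsilon^{-4-\gamma}$, for any $\gamma>0$. For one uniformly initialized hidden layer and entire solutions, it holds at all widths $m\ge\varepsilon^{-\gamma}$. We also prove barriers that survive a change of loss and the removal of initialization noise.

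In contrast, on a box, the same deep MLP under a BWLer-hat needs only $\varepsilon^{-o(1)}$ steps, and an explicit BWLer needs polylogarithmically many. All three costs are strictly separated.

## 1 Introduction

PINNs [2] solve a partial differential equation by minimizing its residual over the weights of a network. Spectral solvers reach error $\varepsilon$ on analytic problems at a cost polylogarithmic in $1/\varepsilon$. PINNs trained by first-order methods show nothing comparable.

Liu et al. [1] asked whether the PDE or the architecture is responsible. They observed that MLPs stall even when fitting $\sin(4x)$, and that a polynomial interpolation layer on top of the MLP gains several digits. Their theorems are upper bounds for a linear model with no MLP inside. Deng et al. [3] later constructed machine-precision MLPs with $O(\log(1/\varepsilon))$ parameters, so the obstacle must lie in training.

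We ask: *(i) how many gradient steps does an MLP need to reach error $\varepsilon$, and (ii) can a fixed interpolation layer change that order?* Our answer has three parts.

- **We determine the exponent.** It is 2, with matching upper and lower bounds for each individual analytic solution (Theorem 3.1). Asymptotically, each extra digit costs 100 times more steps, whatever the PDE.
- **We show that the barrier is robust.** Any loss must backpropagate signals of total norm at least $\varepsilon^{-1+o(1)}$ (Theorem 3.2). Without initialization noise, the boundary of the domain produces the same square-root rate for smooth kernel models (Theorem 3.3).
- **We prove that a BWLer-hat removes the barrier.** The hat has no trainable parameters, yet it lowers the exponent from 2 to 0 (Theorem 4.1).

| Model | Gradient steps to reach error $\varepsilon$ |
|---|---|
| MLP | $\varepsilon^{-2+o(1)}$ |
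| BWLer-hatted MLP | $\varepsilon^{-o(1)}$, but more than every power of $\log(1/\varepsilon)$ |
| Explicit BWLer | at most a power of $\log(1/\varepsilon)$ |

The last row is classical. Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Background

### 2.1 Physics-informed losses

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $q>d/2$ be an integer. We collect the differential operator and the initial and boundary traces into a bounded linear map $\mathcal A:H^q(\Omega)\to\mathcal Y$, where $\mathcal Y$ is a Hilbert space. If $u$ is the solution, the loss of a model $u_\theta$ is
$$\mathcal L(\theta)=\tfrac12\|\mathcal A(u_\theta-u)\|^2 .$$

**Definition 2.1 (Stable problem).** The problem is *stable* if for every $\delta\in(0,1)$ there are $k\ge q$ and $C$ such that
$$\|v\|_{L^2}\le C\|\mathcal Av\|^{1-\delta}\|v\|_{H^k}^{\delta}\qquad\text{for all }v\in H^k(\Omega).\tag{1}$$

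By Sobolev interpolation, any energy inequality $\|v\|_{L^2}^2\le C\|\mathcal Av\|\,\|v\|_{H^s}$ implies (1). This covers function fitting and the convection, wave and Poisson operators with their usual $L^2$ penalties.

### 2.2 Networks and training

Write $\sigma=\tanh$. We use $L$ hidden layers of width $m$, in the parameterization of [4]:
$$z^1_j=w_j\cdot x+b_j,\qquad h^l=\sigma(z^l),\qquad z^{l+1}=m^{-1/2}W^{l+1}h^l+b^{l+1},\qquad u_\theta=z^{L+1}\in\mathbb R .$$
The output weights $W^{L+1}$ are also denoted $a$. All parameters are initialized independently. We study two regimes.

- **Deep.** $L\ge1$ is arbitrary, all parameters are $\mathcal N(0,1)$, and $u$ is analytic near $\overline\Omega$.
- **Narrow.** $L=1$, each $p_j=(w_j,b_j)$ is uniform on $Q=[-1,1]^{d+1}$, the output layer is $\mathcal N(0,1)$, and $u$ is entire.

The interpolation, convection and wave benchmarks of [1] all have entire solutions.

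Let $J_\theta$ be the derivative of $\theta\mapsto u_\theta$, and put $J=J_{\theta_0}$. We train all parameters by
$$\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t),\qquad \eta=\eta_0/\|\mathcal AJ\|^2,$$
with $\eta_0\in(0,1]$ fixed. The *training time* is
$$T(\varepsilon)=\min\{t:\|u_{\theta_t}-u\|_{L^2}\le\varepsilon\}.$$

### 2.3 Barycentric weight layers

On $\Omega=(-1,1)^d$, let $I_N$ be interpolation on the tensor Chebyshev grid of degree $N$. Following [1], a *BWLer-hatted MLP* is the model $I_Nu_\theta$. An *explicit BWLer* trains the grid values directly, starting from zero. The loss, step size and training time of these models are defined as above.

## 3 MLPs obey a square-root law

### 3.1 The exponent does not depend on the problem

**Theorem 3.1 (Square-root law, informal).** *For a stable problem, with probability tending to one,*
$$T(\varepsilon)=\varepsilon^{-2+o(1)}.$$
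*This holds for $m\ge\varepsilon^{-4-\gamma}$ in the deep regime, and for $m\ge\varepsilon^{-\gamma}$ in the narrow regime.*

The formal version is Theorem B.9. The mechanism is as follows. A random network starts with an error of size about $s$ along a singular direction of $J$ with singular value $s$. Gradient descent needs about $s^{-2}$ steps to remove that error, and such directions exist at every scale. On smooth functions, a differential operator changes these sizes only by factors $s^{o(1)}$.

In the narrow regime, the finite-width fluctuations of the tangent kernel can be far larger than $\varepsilon$. We therefore do not replace the network by its infinite-width limit. We bound the change of the Jacobian in each direction *relative to its size in that direction*.

### 3.2 Changing the loss does not remove the barrier

Every loss reaches the weights through a vector $J_\theta^*\ell$, where the functional $\ell$ is the backpropagated signal. The *budget* of a run is the sum of the norms of these signals, with step sizes and momentum coefficients included.

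**Theorem 3.2 (Backpropagation budget, informal).** *For every target in $L^2(\Omega)$, a Gaussian-initialized MLP of large enough polynomial width needs budget at least $\varepsilon^{-1+o(1)}$ to reach error $\varepsilon$.*

See Theorem B.10. The statement covers nonlinear PDEs, finite or adaptive collocation sets, minibatches, loss reweighting and momentum. The exponent is attained by the runs in Theorem 3.1.

### 3.3 Removing the initialization noise does not remove the barrier

One can initialize the output layer at zero. In the infinite-width limit, training is then a kernel gradient flow started from the zero function. A second obstruction applies to such flows.

**Theorem 3.3 (Faster convergence forces exact extrapolation, informal).** *Fit a target from the native space of any smooth kernel by gradient flow, on dilated domains $s\Omega$ with $1\le s\le S$. Either the limiting fit on $\Omega$ equals the target on all of $S\Omega$, or the root-mean-square error over $s$ is $t^{-1/2+o(1)}$.*

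See Theorem B.11. Corollary B.12 applies it to tanh networks and $\sin(kx)$.

## 4 A BWLer-hat breaks the square-root law

**Theorem 4.1 (Separation, informal).** *Consider a stable problem on the box, in the deep regime, with $N$ a large multiple of $\log(1/\varepsilon)$. At every width $m\ge\varepsilon^{-\gamma}$, the hatted MLP has $T(\varepsilon)=\varepsilon^{-o(1)}$. This time is superpolylogarithmic, while that of the explicit BWLer is polylogarithmic.*

See Theorem B.13. Under the hat, the MLP needs to be correct only at $(N+1)^d$ nodes, and its kernel matrix on those nodes has least eigenvalue $e^{-o(N)}$. The slowly decaying error between the nodes is discarded. Indeed, at the widths covered by Theorem 3.2, the MLP under the hat still has error above $\varepsilon$ when the hatted model succeeds.

## 5 Conclusion

**Discussion.** In the settings studied here, the architecture fixes the exponent of the training cost, and the PDE affects only the subpolynomial factor. The MLP has its own precision-conditioning tradeoff: error $\varepsilon$ requires progress along directions of curvature $\varepsilon^{2+o(1)}$. A BWLer-hat removes that requirement.

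**Limitations.** The results are asymptotic, and the subpolynomial factors can be large for hard PDEs. They do not cover Adam or predict the numerical height of the plateau in [1]. Most neurons move little in both regimes, so mean-field training is not covered. The law for deep networks below width $\varepsilon^{-4}$ remains open. For nonlinear PDEs we prove only the budget bound.

## Appendix A. Related work

### A.1 Training rates of wide networks

The closest work is [5], which derives loss asymptotics for linearized networks with finitely smooth activations. For ReLU and a random initial error, the loss is of order $t^{-3/(d+1)}$. Chen, Li and Lin [6] prove that random initialization limits the statistical rate of ReLU networks. The idea that initialization noise can set the rate comes from this line of work.

Those analyses rely on polynomially decaying spectra. Smooth activations give faster decay [7], and in that case Ma and Belkin [8] show that gradient descent is slow on *nonsmooth* targets. We are not aware of an earlier sharp training time for tanh networks on analytic targets.

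### A.2 Conditioning and convergence of PINNs

Ill-conditioning caused by the differential operator is studied in [9, 10], and exponential ill-conditioning of random features in [11]. Recent convergence theorems treat infinite-width limits [12, 13] or the training loss on a finite design [14]. We bound the time to a given *solution error* from both sides, at finite width. For Sobolev kernels, boundary conditions are known to restrict superconvergence [15]. Theorem 3.3 gives a related obstruction for all smooth kernels.

### A.3 Borrowed techniques

Lemma B.5(c) is a Sobolev-valued form of the Hessian bound in [16]. The comparator argument in Lemma B.8 is standard; see [17]. The contraction step for the hat follows [18]. Differentiating with respect to the domain in Theorem B.11 is Hadamard's classical device.

## Appendix B. Theory

**Notation.** Unmarked norms of functions are $L^2(\Omega)$ norms, and $\|\ell\|_*$ is the dual norm of $H^q$. Functions in $L^2$ act as functionals by integration. Constants never depend on $m$ or $\varepsilon$.

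We write $X\lessapprox Y$ if $X\le C_\delta Y^{1-\delta}$ for every $\delta\in(0,1)$. For random quantities indexed by a scale $\tau\to0$, we write $X\prec Y$ if $\Pr(X>\tau^{-\delta}Y)\to0$ for every $\delta>0$. For a family of inequalities, the exceptional event is common to the family. We write $X\asymp Y$ if $X\prec Y\prec X$.

We use three standard facts.

- **(T1) Sobolev interpolation.** If a family of functions on a fixed bounded Lipschitz domain is bounded in every $H^k$, then each $H^j$ or $C^j$ norm is $\lessapprox$ the $L^2$ norm. Likewise, if $\|v\|\prec\tau^\alpha$ and $\|v\|_{H^k}\prec1$ for all $k$, then $\|v\|_{H^q}\prec\tau^\alpha$.
- **(T2) Gaussian interpolation.** If a function $Y$ of a standard Gaussian vector has $\mathbb E\|\nabla^kY\|^2\le C_k$ for all $k$, then $\mathbb E\|\nabla^jY\|^2\lessapprox\mathbb EY^2$, independently of dimension. This is Hölder's inequality in the Hermite expansion.
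- **(T3) Duality.** Let $M$ be a linear map into a Hilbert space. If $|\langle\chi,f\rangle|\le Z(\|M^*\chi\|+\tau\|\chi\|)$ for all $\chi$, then $f=Mv+\tau e$ with $\|v\|,\|e\|\le2Z$. This is the Riesz theorem on the subspace of pairs $(M^*\chi,\tau\chi)$.

### B.1 Formal statement and proof of Theorem 3.1

**Definition B.1 (Covariance kernel).** Let $\mathsf P$ be the initial law of $p=(w,b)$. Put
$$K^1(x,y)=1+\mathbb E_{\mathsf P}\,\sigma(w\cdot x+b)\sigma(w\cdot y+b),\qquad K^{l+1}(x,y)=1+\mathbb E\,\sigma(g(x))\sigma(g(y)),$$
where $g$ is a centered Gaussian process with covariance $K^l$. These kernels are smooth. Set $K=K^L$. For a signed measure $\nu$ on $\overline\Omega$, define
$$\|\nu\|_K^2=\iint K\,d\nu\,d\nu,\qquad G_\nu(p)=\int\sigma(w\cdot x+b)\,d\nu(x).$$

In the next two lemmas, $\nu$ has total variation at most one. All derivatives of $G_\nu$ are then bounded, and $\|G_\nu\|_{L^2(\mathsf P)}\le\|\nu\|_{K^1}$. By (T1) and (T2),
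$$\|\partial^\alpha G_\nu\|_{L^2(\mathsf P)}+\sup_B|\partial^\alpha G_\nu|\lessapprox\|\nu\|_{K^1}.\tag{2}$$
Here $B$ is any fixed ball in the deep regime, and $B=Q$ in the narrow regime.

We also use Mehler's expansion
$$K^{l+1}(x,y)=1+\sum_{k\ge1}\frac{s_k(x)s_k(y)}{k!}K^l(x,y)^k,\qquad s_k(x)=\mathbb E\,\sigma^{(k)}(g(x)).\tag{3}$$
The term $k=0$ vanishes because $\sigma$ is odd.

**Lemma B.2 (Analytic functions are cheap).** *In the deep regime, let $U$ be a fixed complex neighborhood of $\overline\Omega$. Then $|\int f\,d\nu|\lessapprox\|\nu\|_K$, uniformly over holomorphic $f$ with $\sup_U|f|\le1$. In the narrow regime, the same bound holds for each fixed entire $f$.*

*Proof.* First let $L=1$. Write $G=G_\nu$, and take any $\kappa\in(0,2]$ with $\kappa\ge\|\nu\|_K$.

**1. Gaussian weights.** Fix $R$, let $|w|\le R$, and put
$$b_0=1+R\sup_\Omega|x|,\qquad n=\lceil\log(2/\kappa)\rceil+d+1 .$$
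In the variable $\zeta=e^{-2(b-b_0)}$, the function $\partial_bG(w,b)$ is holomorphic and bounded on $|\zeta|\le e$. Its Taylor polynomial of degree $n$ approximates it to $O(\kappa)$ on $[0,1]$.

By (2), this polynomial is $\lessapprox\kappa$ on $[h,1]$ for each fixed small $h>0$. By Chebyshev's extremal inequality, its maximum on $[0,1]$ is larger by at most $e^{3n\sqrt h}$. Since $h$ is arbitrary, $|\partial_bG|\lessapprox\kappa$ for $b\ge b_0$.

The range $b\le-b_0$ is symmetric, and (2) covers $|b|\le b_0$. Also $|\partial_bG|\le C_Re^{-2|b|}$, so $\int|\partial_bG|\,db\lessapprox\kappa$. Now
$$\int\partial_bG(w,b)e^{-isb}\,db=\frac{\pi s}{\sinh(\pi s/2)}\int e^{isw\cdot x}\,d\nu .$$
Taking $|w|=R$ gives $|\hat\nu(\xi)|\le C_{R,\delta}\,\kappa^{1-\delta}e^{\pi|\xi|/(2R)}$.

There are cutoffs $\chi_n$, equal to one near $\overline\Omega$ and supported in a fixed compact subset of $U\cap\mathbb R^d$, with $|\partial^\alpha\chi_n|\le(Cn)^{|\alpha|}$ for $|\alpha|\le n$ [19, §1.4]. Cauchy's estimates then give
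$$|\widehat{\chi_nf}(\xi)|\le C\min\{1,(C_Un/|\xi|)^n\}.$$
Split the Fourier inversion integral at $|\xi|=eC_Un$:
$$\Big|\int f\,d\nu\Big|\le C_{R,\delta}\,n^d\big(\kappa^{1-\delta}e^{\pi eC_Un/(2R)}+e^{-n}\big).$$
Since $R$ is arbitrary, this is $\lessapprox\kappa$.

**2. Uniform weights.** For a unit vector $\omega$, let $F(s)=(G+\partial_bG)(s\omega,0)$. This function is holomorphic and bounded in a fixed strip, and it is $\lessapprox\kappa$ on $[-1,1]$. Truncating its Chebyshev series at degree $n=\lceil C\log(4/\kappa)\rceil$ leaves an error $O(\kappa)$ on a fixed ellipse.

Polynomials of degree $n$ satisfy $|P^{(k)}(0)|\le n^k\sup_{[-1,1]}|P|$, by V. Markov's coefficient inequality. Hence
$$|F^{(k)}(0)|/k!\le C_\delta\kappa^{1-\delta}(n^k/k!+C^k).$$
On the other hand,
$$F^{(k)}(0)=\big(\sigma^{(k)}(0)+\sigma^{(k+1)}(0)\big)\int(\omega\cdot x)^k\,d\nu .$$
By the Taylor series of tanh, the prefactor has modulus at least $c^{k+1}k!$. Polarization gives
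$$\Big|\int x^\alpha d\nu\Big|\le C_\delta\kappa^{1-\delta}C^k(1+n^k/k!),\qquad|\alpha|=k.$$
The Taylor coefficients of an entire $f$ satisfy $\sum_{|\alpha|=k}|f_\alpha|\le C_rr^k$ for every $r>0$. Summing gives $|\int f\,d\nu|\le C_{r,\delta}\kappa^{1-\delta}e^{Crn}$ for all small $r$, as required.

**3. Depth.** By (3), $\|\nu\|_{K^{l+1}}\ge\|s_1\nu\|_{K^l}$. The Gaussian average of a bounded function is analytic in the variance. By induction, $K^l(x,x)$ and $s_1$ are therefore real analytic, and $0<s_1\le1$. Shrink $U$ and apply the bound for $K^l$ to $s_1\nu$ and $f/s_1$. ∎

**Lemma B.3 (Multiplication by a coordinate).** *In both regimes, $\|x_1\nu\|_K\lessapprox\|\nu\|_K$.*

*Proof.* The constant term of $K$ contributes $(\int x_1d\nu)^2$, which Lemma B.2 controls.

**1. An identity for tanh.** Let $\varrho(y)=2y/(y^2+\pi^2/4)$. The partial fraction expansion of tanh, and Möbius inversion of its second derivative, give
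$$\sigma(y)=\sum_{n\text{ odd}}\frac{\varrho(y/n)}n,\qquad \varrho''(y)=\sum_{n\text{ odd}}\frac{\mu(n)}{n^3}\sigma''(y/n).$$
Since $(y^2\varrho)''=-\frac{\pi^2}4\varrho''$, Taylor's formula gives
$$\varrho(y)=-\frac{\pi^2}4\int_0^1(1-s)\varrho''(sy)\,ds .$$
Finally, $\sigma''(cy)=c\int_0^1y\sigma'''(csy)\,ds$. Combining these formulas produces a signed measure $\mathsf M$ on $[0,1]$ with
$$\sigma(y)=\int y\,\sigma'''(sy)\,d\mathsf M(s).$$
Its total variation is at most $\frac{\pi^2}4\sum_{n,n'}n^{-2}n'^{-4}<\infty$.

**2. One hidden layer.** Put $H=\partial_b^2G_{x_1\nu}=\partial_b\partial_{w_1}G_\nu$. The identity yields
$$G_{x_1\nu}(p)=\int p\cdot(\nabla H)(sp)\,d\mathsf M(s).$$
In the narrow regime, (2) finishes the proof.

For Gaussian weights, take $\kappa$ as before and let $\Lambda=\log(e+1/\kappa)$. The region $|p|>\Lambda$ contributes $O(\kappa)$ to $\|G_{x_1\nu}\|_{L^2(\mathsf P)}$. On $|p|\le\Lambda$ and for $s\le1/\Lambda$, use the supremum in (2) over the unit ball. For $s>1/\Lambda$, the law of $sp$ is at most $\Lambda^{d+1}\mathsf P$, so use the $L^2$ bound in (2). Powers of $\Lambda$ are absorbed by $\lessapprox$.

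**3. Depth.** Let $c_k(\nu)\ge0$ be the integral of the $k$-th term of (3) against $\nu\otimes\nu$. Mehler's expansion for $\sigma^{(j)}$ shows that
$$\sum_kk\,c_k(\nu)=\mathbb E\|\sigma'(g)\nu\|_{K^l}^2,\qquad\sum_kk^jc_k(\nu)\le C_j .$$
The induction hypothesis, Jensen's inequality and Hölder's inequality give
$$\sum_kc_k(x_1\nu)\le\mathbb E\|x_1\sigma'(g)\nu\|_{K^l}^2\lessapprox\sum_kk\,c_k(\nu)\lessapprox\sum_kc_k(\nu)\le\|\nu\|^2_{K^{l+1}}.\qquad∎$$

**Lemma B.4 (Every scale occurs).** *Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$ on $L^2(\Omega)$. As $\tau\to0$, there is an index $n(\tau)$ with $\lambda_{n(\tau)}=\tau^{2+o(1)}$.*

*Proof.* By Lemma B.2, a null vector of $K$ annihilates all polynomials. So every $\lambda_n$ is positive, and $\lambda_n\to0$.

Let $P$ project onto the first $n$ eigenfunctions. For a unit $\chi$ with $P\chi=0$, Lemma B.3 gives
$$\|P(x_1\chi)\|\le\lambda_n^{-1/2}\|x_1\chi\|_K\le h,\qquad h:=C_\delta\lambda_n^{-1/2}\lambda_{n+1}^{1/2-\delta}.$$
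Taking adjoints, $\|(I-P)x_1P\|\le h$.

Let $\psi$ be a unit eigenvector of $Px_1P$ in the range of $P$, with eigenvalue $\alpha$. Then $\|(x_1-\alpha)\psi\|\le h$. At least three quarters of the mass of $\psi^2$ lies in the slab $|x_1-\alpha|\le2h$, so $\|\psi\|_\infty^2\ge c/h$.

But $\lambda_n\psi$ is the image under $K$ of a vector of norm at most one. It is thus bounded in every $H^k$, and (T1) gives $\|\psi\|_\infty\le C_\delta\lambda_n^{-\delta}$. Therefore $\lambda_{n+1}^{1/2-\delta}\ge c_\delta\lambda_n^{1/2+2\delta}$.

It follows that $\log\lambda_{n+1}/\log\lambda_n\to1$. Take the last $n$ with $\lambda_n\ge\tau^2$. ∎

Let $\Phi$ be the restriction of $J$ to the output weights and output bias. Then $\Phi\Phi^*$ has kernel $\hat K(x,y)=1+m^{-1}h^L(x)\cdot h^L(y)$.

**Lemma B.5 (Finite width).** *Part (a) holds in both regimes. Parts (b)–(d) hold for Gaussian initialization.*

- *(a) At initialization, every moment of $\|\partial_x^\alpha\nabla_\theta^kz_j^l(x)\|$ is bounded uniformly in $m$ and $x\in\overline\Omega$. Tensors carry the Euclidean norm.*
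- *(b) $\mathbb E|\hat K(x,y)-K(x,y)|^2\le C/m$.*
- *(c) For each $\beta>0$ there is $\delta>0$ with the following property. With probability $1-O(m^{-4})$, $\|D^2u_\theta[v,v]\|_{H^q}\le m^{-1/2+\beta}\|v\|^2$ for all $v$ and all $\|\theta-\theta_0\|\le m^\delta$.*
- *(d) For each $\beta>0$, $\mathbb E\|JJ^*-\mathbb EJJ^*\|^2_{L^2\to L^2}\le C_\beta m^{-1+2\beta}$.*

*Proof.* **(a)** Induct on the layer. The chain rule passes the bounds from $z^l$ to $h^l$. A derivative of $z^{l+1}_j$ consists of a bias term and boundedly many terms of two kinds:
$$m^{-1/2}\sum_iW_{ji}X_i\qquad\text{and}\qquad m^{-1/2}\sum_ie_{ji}\otimes X_i .$$
Here $X_i$ is a derivative of $h_i^l$, and $e_{ji}$ is the coordinate vector of $W_{ji}$. The first is conditionally Gaussian with second moment $m^{-1}\sum_i\|X_i\|^2$. The second has exactly that squared norm.

**(b)** Given the previous layer, each empirical kernel entry is an average of $m$ independent bounded variables. Its conditional mean is a Lipschitz function of the previous $2\times2$ covariance matrix, by Gaussian integration by parts. Induct on the layer.

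**(c)** The space $H^q$ is a Banach algebra, and $\|\sigma^{(i)}(z)\|_{H^q}\le C(1+\|z\|_{H^q})^q$. For vectors of functions, let $\|\cdot\|_2$ and $\|\cdot\|_\infty$ be the $\ell^2$ and $\ell^\infty$ norms of the entries' $H^q$ norms. Write $M$ for any factor $m^{O(\delta)}$.

With the required probability, $\|W^l\|_{\rm op}\le3\sqrt m$ and, by (a), $\|z^l\|_\infty\le M$ at initialization. Let dots denote derivatives in a unit direction $v$. Forward induction gives, throughout the ball,
$$\|z^l-z^l(\theta_0)\|_2+\|z^l\|_\infty+\|\dot z^l\|_2\le M .$$

Let $y^l=\partial u_\theta/\partial h^l$. Then $y^L=a/\sqrt m$ and
$$y^l=m^{-1/2}(W^{l+1})^\top\big(\sigma'(z^{l+1})y^{l+1}\big).$$
At initialization, $y^l_j=m^{-1/2}\sum_ia_i\,\partial h_i^L/\partial h^l_j$. The coefficient vector is independent of $a$ and has $\|\cdot\|_2\le M$. Gaussian concentration gives $\|y^l(\theta_0)\|_\infty\le M/\sqrt m$.

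In the recursion, change $W^{l+1}$, then $\sigma'(z^{l+1})$, then $y^{l+1}$. Backward induction gives $\|y^l-y^l(\theta_0)\|_2\le M/\sqrt m$. So $\|y^l\|_\infty\le M/\sqrt m$ on the ball. Finally,
$$\ddot u_\theta=\sum_{l,j}y^l_j\,\sigma''(z^l_j)(\dot z_j^l)^2+\frac2{\sqrt m}\sum_l\frac{\partial u_\theta}{\partial z^{l+1}}\cdot\dot W^{l+1}\dot h^l .$$
Both sums have norm at most $M/\sqrt m$. Choose $\delta$ small.

**(d)** Apply the Gaussian Poincaré inequality to $\nabla_\theta u_\theta(x)\cdot\nabla_\theta u_\theta(y)$. Bound its gradient by (c) and (a) on the good event, and by (a) off it. Then integrate over $x$ and $y$. ∎

In particular, (c) provides $\delta_0>0$ such that, with probability tending to one,
$$\|J_\theta-J\|_{\to H^q}\le m^{-3/8}\qquad\text{whenever }\|\theta-\theta_0\|\le m^{\delta_0}.\tag{4}$$

**Definition B.6 (Conditions at scale $\tau$).**

- **(S) Smoothness.** For every $k$, $\|u_{\theta_0}\|_{H^k}+\|J\|_{\to H^k}\prec1$.
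- **(E) Expressivity.** Some $v^\circ$ has $\|v^\circ\|\prec1$ and $\|u_{\theta_0}+Jv^\circ-u\|\prec\tau$.
- **(D) Slow direction.** Some unit $\varphi\in L^2$ has $\|JJ^*\varphi\|\prec\tau^2$ and $|\langle\varphi,u_{\theta_0}-u\rangle|\succ\tau$.
- **(R) Relative rigidity.** There are a constant $c>0$ and a seminorm $|\cdot|_\circ$ such that, with probability tending to one,
$$\|(J_\theta-J)^*\ell\|+|J_\theta^*\ell|_\circ\le\tau^c\big(\|J^*\ell\|+\tau\|\ell\|_*\big)$$
for all $\ell\in(H^q)^*$ and all $\theta$ in $\mathcal B=\{|\theta-\theta_0|_\circ\le1\}$.

By (T1), conditions (S) and (D) imply
$$\|J^*\varphi\|\prec\tau,\qquad\|JJ^*\varphi\|_{H^q}\prec\tau^2.\tag{5}$$

**Lemma B.7 (The conditions hold).** *Fix $\gamma>0$. All four conditions hold in the deep regime if $m\ge\tau^{-4-\gamma}$, and in the narrow regime if $m\ge\tau^{-\gamma}$. In the deep regime, (D) holds for any fixed $u\in L^2$.*

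*Proof.* Condition (S) follows from Lemma B.5(a). Let $n=n(\tau)$ be as in Lemma B.4. In each regime we prove (R), (D) and the comparison
$$\|\chi\|_K\prec\|\Phi^*\chi\|+\tau\qquad\text{for all unit }\chi\in L^2.\tag{6}$$
We then deduce (E).

**1. Deep regime.** Condition (R) follows from (4), with $|v|_\circ=m^{-\delta_0}\|v\|$. Lemma B.5(b) gives $\|\hat K-K\|\prec\tau^{2+\gamma/2}$, and hence (6).

Put $\bar K=\mathbb E\hat K$ and $\Theta=\mathbb EJJ^*$. Apply (T2) to $Y=\langle\chi,u_{\theta_0}\rangle$, using Lemma B.5(a). Since also $JJ^*\succeq\Phi\Phi^*$,
$$\langle\chi,\bar K\chi\rangle\le\langle\chi,\Theta\chi\rangle\lessapprox\langle\chi,\bar K\chi\rangle\qquad\text{for unit }\chi .$$
Moreover $\|\bar K-K\|\le C\tau^{2+\gamma/2}$. By min–max, the $n$-th eigenvalue of $\Theta$ is $\tau^{2+o(1)}$. Let $\varphi$ be a corresponding deterministic unit eigenfunction.

Lemma B.5(d) gives $\|JJ^*\varphi\|\prec\tau^2$. The comparison above gives $\langle\varphi,\hat K\varphi\rangle\succ\tau^2$. Given the hidden layers, $\langle\varphi,u_{\theta_0}\rangle$ is Gaussian with this variance. So (D) holds for any fixed $u$.

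**2. Narrow regime.** For $\|\ell\|_*\le1$, put
$$G(p)=\ell\big(\sigma(w\cdot x+b)\big),\qquad X(\ell)=\sup_Q|G|+\tau^2 .$$
By (T1), each derivative of $G$ is $\prec X$ on $Q$. A Taylor expansion of large fixed order extends this bound to distance $m^{-1/4}$ from $Q$.

Fix a small $\delta>0$ and divide $Q$ into equal cells of side about $\tau^\delta$. By the Chernoff bound, with probability tending to one, every cell contains at least $c\tau^{\delta(d+1)}m$ points $p_j$ with $|a_j|\ge1$. If $\sup_Q|G|\ge\tau^2$, the gradient bound shows that $|G|\ge X/4$ on a cell containing a maximizer. In that case,
$$\#\{j:|a_j|\ge1,\ |G(p_j)|\ge X/4\}\ge c\,\tau^{\delta(d+1)}m.\tag{7}$$

The $j$-th block of $J^*\ell$ is $m^{-1/2}(G(p_j),a_j\nabla G(p_j))$. Its output-bias entry is $\ell(1)=\partial_bG(0)$. Since $\delta$ is arbitrary, we obtain
$$X(\ell)\asymp\|\Phi^*\ell\|+\tau^2\asymp\|J^*\ell\|+\tau^2.\tag{8}$$
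For unit $\chi\in L^2$, (2) also gives $X(\chi)\asymp\|\chi\|_K+\tau^2$. This proves (6).

Let $|v|_\circ$ be $m^{1/4}$ times the largest norm of a neuron's block of $v$. On $\mathcal B$, the $j$-th blocks of $J_\theta^*\ell$ and $(J_\theta-J)^*\ell$ are respectively
$$\prec m^{-1/2}(1+|a_j|)X\qquad\text{and}\qquad\prec m^{-3/4}(1+|a_j|)X .$$
Since $\max_j|a_j|\le2\sqrt{\log m}$ with probability tending to one, (8) gives (R).

By min–max and these comparisons, the $n$-th singular value of $J$, as a map into $L^2$, is $\asymp\tau$. Let $\varphi$ be its left singular function. Then $\|JJ^*\varphi\|\prec\tau^2$ and $X(\varphi)\asymp\tau$. The operator $JJ^*$ does not depend on the signs of the $a_j$, so we may choose $\varphi$ independently of them.

Condition on everything except those signs. Then $\langle\varphi,u_{\theta_0}-u\rangle$ is a constant plus a sum with independent random signs. If $k$ coefficients of such a sum have modulus at least $h$, any interval of length $h$ has probability at most $Ck^{-1/2}$ [20]. Use (7), with $h=X/(4\sqrt m)$ and $\delta'=\delta(d+1)$:
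$$\Pr\big(|\langle\varphi,u_{\theta_0}-u\rangle|\le\tau^{\delta'}X\big)\le C\,\frac{1+\tau^{\delta'}\sqrt m}{\tau^{\delta'/2}\sqrt m}+o(1)\to0 .$$
This proves (D).

**3. Expressivity.** Lemma B.2 and (6) give $|\langle\chi,u\rangle|\prec\|\Phi^*\chi\|+\tau$ for unit $\chi$. By (T3), some $v_1$ has $\|v_1\|\prec1$ and $\|\Phi v_1-u\|\prec\tau$.

Next, $u_{\theta_0}=\Phi\xi$, where $\xi$ is standard Gaussian and independent of $\Phi$. The singular values of $\Phi$ satisfy $s_i\le Ci^{-k/d}\|\Phi\|_{\to H^k}$ for every $k$. So $\sum_is_i^\delta\prec1$ for every $\delta>0$.

Let $\Pi$ project onto the right singular vectors with $s_i\ge\tau$. Its rank is $\prec1$, and $\sum_{s_i<\tau}s_i^2\prec\tau^2$. Taking second moments in $\xi$ gives $\|\Pi\xi\|\prec1$ and $\|\Phi(I-\Pi)\xi\|\prec\tau$. Take $v^\circ=v_1-\Pi\xi$. ∎

**Lemma B.8 (Nonlinear dynamics).** *Consider a stable problem with smooth $u$. Let $\theta\mapsto u_\theta\in H^q$ be a $C^1$ model with an additive output bias that satisfies Definition B.6. Put $T=\lceil\tau^{-2}\rceil$. Then, for every $\beta>0$,*
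$$\|u_{\theta_T}-u\|\prec\tau,\qquad\min_{t\le\tau^{-2+\beta}}\|u_{\theta_t}-u\|\succ\tau .$$

*Proof.* We work on events of probability tending to one. Put
$$v_t=\theta_t-\theta_0,\qquad r_t=\mathcal A(u_{\theta_t}-u),\qquad\ell_t=\mathcal A^*r_t,\qquad\nabla_t=J_{\theta_t}^*\ell_t,$$
$$g_t=\|J^*\ell_t\|+\tau\|\ell_t\|_*,\qquad\Lambda_t=\eta\sum_{s<t}g_s .$$
The output bias gives $\|\mathcal AJ\|\ge\|\mathcal A1\|>0$, so $\eta\le C$. By (S), $\eta\succ1$.

Condition (R) gives $\eta\|\mathcal AJ_\theta\|^2\le1+o(1)$ on $\mathcal B$. When $\theta_t\in\mathcal B$, it also gives
$$\|\nabla_t\|\le2g_t,\qquad g_t\le2\|\nabla_t\|+C\tau\|r_t\|.$$
Let $t_*$ be the smaller of $T$ and the first $t$ with $\Lambda_t>\tau^{-c/4}$.

**1. Descent.** We show by induction on $t<t_*$ that $\Lambda_{t+1}\le2\tau^{-c/4}$, that $\theta_{t+1}\in\mathcal B$, and that
$$\|r_{t+1}\|^2\le(1+\tau^2)\|r_t\|^2-\tfrac\eta2\|\nabla_t\|^2.\tag{9}$$
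Earlier instances of (9) give $\|r_t\|\le C\|r_0\|$. So $\eta g_t\prec1$, and the bound on $\Lambda_{t+1}$ follows. Then $|v_{t+1}|_\circ\le\tau^c\Lambda_{t+1}\le1$.

Let $\bar J$ be the average of $J_\theta$ along the step. We have $r_{t+1}=r_t-\eta\mathcal A\bar J\nabla_t$ and $\|\bar J^*\ell_t-\nabla_t\|\le2\tau^cg_t$. Hence
$$\|r_{t+1}\|^2\le\|r_t\|^2-(1-o(1))\eta\|\nabla_t\|^2+4\eta\tau^cg_t\|\nabla_t\|.$$
The bound on $g_t$ gives (9). Since $T\tau^2\le2$, it follows that
$$\|r_t\|\le C\|r_s\|\quad(s\le t\le t_*),\qquad\eta\sum_{s\le i<t_*}g_i^2\le C\|r_s\|^2.\tag{10}$$

**2. Upper bound.** Put $r^\circ=\mathcal A(u_{\theta_0}+Jv^\circ-u)$. By (E), (S) and (T1), $\|r^\circ\|\prec\tau$. Apply (R) at $\theta_t$ and along $[\theta_0,\theta_t]$, and use $\|v_t\|\le2\Lambda_t$:
$$\langle\nabla_t,v_t-v^\circ\rangle=\langle r_t,r_t-r^\circ\rangle+O(\tau^{3c/4}g_t).$$
Together with $\eta\|\nabla_t\|^2\le\frac32\|r_t\|^2$, this gives
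$$\|v_{t+1}-v^\circ\|^2\le\|v_t-v^\circ\|^2-\tfrac\eta4\|r_t\|^2+4\eta\|r^\circ\|^2+C\eta\tau^{3c/4}g_t .$$
Summing yields $\sum_{t<t_*}\|r_t\|^2\prec1$. By (10),
$$\|r_t\|\prec(t+1)^{-1/2}\qquad(t\le t_*).\tag{11}$$
By Cauchy–Schwarz and (10), each dyadic block $[s,2s)$ contributes at most $C\sqrt s\,\|r_s\|\prec1$ to $\Lambda_{t_*}$. There are $O(\log(1/\tau))$ blocks. So $\Lambda_{t_*}\prec1$, which forces $t_*=T$.

It remains to pass from the residual to the error. For every $\ell$, (R) gives
$$|\ell(u_{\theta_T}-u_{\theta_0})|\le2\|v_T\|\big(\|J^*\ell\|+\tau\|\ell\|_*\big).$$
By (T3), $u_{\theta_T}=u_{\theta_0}+Jv'+\tau e$ with $\|v'\|,\|e\|_{H^q}\prec1$. The function $f=u_{\theta_0}+Jv'-u$ has $\|\mathcal Af\|\prec\tau$, and $\|f\|_{H^k}\prec1$ for every $k$. Stability gives $\|f\|\prec\tau$, which proves the first claim.

**3. Lower bound.** Let $t\le\tau^{-2+\beta}$. By (R) and (5),
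$$|\langle\varphi,u_{\theta_t}-u_{\theta_0}\rangle-\langle J^*\varphi,v_t\rangle|\prec\tau^{1+c}.$$
By (R), (5) and (11),
$$|\langle J^*\varphi,v_t\rangle|\le\eta\sum_{s<t}|\ell_s(JJ^*\varphi)|+\tau^c\|J^*\varphi\|\Lambda_t\prec\tau^2\sqrt t+\tau^{1+c}.$$
So the component of the error along $\varphi$ changes by $\prec\tau^{1+\min(c,\beta/2)}$. By (D), it starts $\succ\tau$, and therefore remains so. ∎

**Theorem B.9 (Square-root law).** *Fix a stable problem and $\gamma>0$. Let $m=m(\varepsilon)$ satisfy $m\ge\varepsilon^{-4-\gamma}$ in the deep regime, or $m\ge\varepsilon^{-\gamma}$ in the narrow regime. Then*
$$\frac{\log T(\varepsilon)}{\log(1/\varepsilon)}\longrightarrow2\qquad\text{in probability as }\varepsilon\to0 .$$

*Proof.* For small $\beta>0$, Lemma B.7 applies at both scales $\tau=\varepsilon^{1\pm\beta}$, with $\gamma/2$ in place of $\gamma$. Lemma B.8 then gives, with probability tending to one,
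$$\varepsilon^{-(1-\beta)(2-\beta)}<T(\varepsilon)\le\lceil\varepsilon^{-2-2\beta}\rceil .$$
Let $\beta\to0$. ∎

### B.2 Formal statement and proof of Theorem 3.2

**Theorem B.10 (Backpropagation budget).** *Take Gaussian initialization, any depth, any $u\in L^2(\Omega)$, and $\gamma\in(0,1)$. There is $A=A(L,q)$ such that, for $m\ge\varepsilon^{-A}$, the following holds with probability tending to one. Every sequence*
$$\theta_{t+1}=\theta_t-\sum_{s\le t}J_{\theta_s}^*\ell_{t,s}\qquad\text{with}\qquad\sum_{t<T}\sum_{s\le t}\|\ell_{t,s}\|_*\le\varepsilon^{-1+\gamma}$$
*has $\|u_{\theta_T}-u\|>\varepsilon$. The functionals and $T$ may depend arbitrarily on $\theta_0$ and $u$.*

*Proof.* Take $A=\max(8,1/\delta_0)$ and $\tau=\varepsilon^{1-\gamma/2}$. The budget is at most $\tau^{-1+\gamma/2}$.

By (S), (4) and induction, all iterates lie within distance $1/\tau\le m^{\delta_0}$ of $\theta_0$. On that ball, $\|J_\theta-J\|\le\tau^3$. Take $\varphi$ from (D). By (5), $\|J_{\theta_s}J^*\varphi\|_{H^q}\prec\tau^2$. Hence
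$$|\langle\varphi,u_{\theta_T}-u_{\theta_0}\rangle|\le\sum_{t,s}|\ell_{t,s}(J_{\theta_s}J^*\varphi)|+\tau^2\prec\tau^{1+\gamma/2}.$$
By (D), the error is still $\succ\tau$, so it exceeds $\varepsilon$. ∎

By (11), gradient descent in Theorem B.9 succeeds with budget $\varepsilon^{-1+o(1)}$. The exponent is therefore sharp.

### B.3 Formal statement and proof of Theorem 3.3

In this subsection, $K$ is any smooth positive semidefinite kernel on $\mathbb R^d$, with native space $\mathcal H$. Let $\Omega$ be a bounded convex domain containing $0$, and let $K_s$ be the integral operator on $L^2(s\Omega)$. Gradient flow from zero has error
$$e_s(t)=\|e^{-tK_s}u\|_{L^2(s\Omega)}.$$
For $u\in\mathcal H$, its limit $u_s$ is the projection of $u$ onto the closed span of $\{K(x,\cdot):x\in s\Omega\}$.

**Theorem B.11 (Boundary obstruction).** *Let $u\in\mathcal H$ and $S>1$. Unless $u_1=u$ on $S\Omega$,*
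$$\int_1^Se_s(t)^2\,ds=t^{-1+o(1)}\qquad(t\to\infty).$$

*Proof.* The spectral theorem gives $e_s(t)\le\|u\|_{\mathcal H}\,t^{-1/2}$. For the lower bound, define
$$V(\lambda,s)=\min_{f\in\mathcal H}\ \|f\|_{\mathcal H}^2+\lambda^{-1}\|f-u\|^2_{L^2(s\Omega)}.$$
As $\lambda\to0$, $V(\lambda,s)\to\|u_s\|^2_{\mathcal H}$. So
$$V(\lambda,S)-V(\lambda,1)\to\|u_S-u_1\|^2_{\mathcal H}>0 .$$

Let $\rho=u-f$ at the minimizer. Then $\|\rho\|_{\mathcal H}\le2\|u\|_{\mathcal H}$, so $\rho$ is bounded in every $H^k(S\Omega)$. On $s\Omega$,
$$\rho=\lambda(K_s+\lambda)^{-1}u=\lambda\int_0^\infty e^{-\lambda t'}e^{-t'K_s}u\,dt'.$$
Splitting the integral at $t$ gives $\|\rho\|_{L^2(s\Omega)}\le C\lambda\sqrt t+e_s(t)$.

Now use the minimizer for $s$ as a competitor on a slightly larger domain. This shows that the nondecreasing function $V(\lambda,\cdot)$ is Lipschitz. With (T1), it also shows that almost everywhere
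$$\partial_sV\le C\lambda^{-1}\sup_{s\Omega}\rho^2\le C_\delta\lambda^{-1}\big(\lambda^2t+e_s(t)^2\big)^{1-\delta}.$$
Integrate over $s$ and apply Jensen's inequality. For small $\lambda$,
$$\lambda^2t+\int_1^Se_s(t)^2\,ds\ge c_\delta\,\lambda^{1/(1-\delta)}.$$
Take $\lambda=t^{-1-\gamma}$, so that $\lambda^2t=t^{-1-2\gamma}$. For $\delta$ small in terms of $\gamma$, this term is negligible against the right side. The integral is then at least $t^{-1-2\gamma}$ for large $t$. ∎

**Corollary B.12 (Sinusoids).** *Let $d=1$, let $K$ be a tanh kernel from Definition B.1, and let $u=\sin(kx)$ with $k\ne0$. For some $S$, the integral $\int_1^Se_s(t)^2ds$ is not $O(t^{-1-\gamma})$ for any $\gamma>0$.*

*Proof.* Suppose first that on some $s_0\Omega$, the target is not the restriction of an element of $\mathcal H$. The spectral theorem gives $\int_0^\infty e_s(t)^2dt=\infty$ for all $s\ge s_0$. Take $S=s_0+1$.

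Otherwise, note that $K(x,y)$ converges as $x,y\to+\infty$. So $K(x,\cdot)$ is Cauchy in $\mathcal H$, and every element of $\mathcal H$ has a limit at $+\infty$. Thus $u_1$ differs from $\sin(kx)$ on some $S\Omega$. Apply Theorem B.11 to an element of $\mathcal H$ that equals $\sin(kx)$ on $S\Omega$. ∎

### B.4 Formal statement and proof of Theorem 4.1

**Theorem B.13 (Separation).** *Fix a stable problem on $(-1,1)^d$ in the deep regime, and let $m\ge\varepsilon^{-\gamma}$ for some $\gamma>0$. Let $N=\lceil A\log(1/\varepsilon)\rceil$, with $A$ sufficiently large in terms of $u$.*

- *(a) For the hatted MLP and every $\beta>0$, $\Pr(T(\varepsilon)\le\varepsilon^{-\beta})\to1$.*
- *(b) For the hatted MLP and every $D>0$, $\Pr(T(\varepsilon)\ge\log^D(1/\varepsilon))\to1$. This also holds for any other choice of $N\ge\sqrt{\log(1/\varepsilon)}$.*
- *(c) For the explicit BWLer, $T(\varepsilon)\le\log^C(1/\varepsilon)$ for small $\varepsilon$.*

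*Proof.* Let $\mathcal P_N$ be the polynomials of degree at most $N$ in each variable. By Markov's inequality and (1) with $\delta=\frac12$, the following norms on $\mathcal P_N$ agree up to factors $N^C$: the $L^2$ norm, the $H^q$ norm, the Euclidean norm of the grid values, and $\|\mathcal A\,\cdot\|$.

Let $p^*$ minimize $\|\mathcal A(p-u)\|$ over $\mathcal P_N$. Chebyshev interpolants of analytic functions converge geometrically in $H^q$. So for large $A$,
$$\|p^*-u\|\le N^C\|u-I_Nu\|_{H^q}\le\varepsilon/2 .$$
Up to an additive constant, the loss of $p\in\mathcal P_N$ is $\frac12\|\mathcal A(p-p^*)\|^2$. In the grid values, this quadratic has condition number at most $N^C$. This proves (c).

**1. Conditioning on the grid.** Let $(c_i)$ be a unit vector of grid values, with interpolant $p$. Put $\nu=\sum_ic_i\delta_{x_i}/\sum_i|c_i|$. Then $\int p\,d\nu\ge N^{-C}$.

For any $\rho>1$, Bernstein's inequality bounds $|p|$ by $N^C\rho^{dN}$ on the product of Bernstein ellipses with parameter $\rho$. Lemma B.2 gives
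$$N^{-C}\le C_\rho N^C\rho^{dN}\|\nu\|_K^{1/2}.$$
Since $\rho>1$ is arbitrary, the grid matrix of $K$ has least eigenvalue $e^{-o(N)}=\varepsilon^{o(1)}$. Use $\prec$ with $\tau=\varepsilon$. By Lemma B.5(b), the grid matrix of $\hat K$ has least eigenvalue $\succ1$. So does that of $JJ^*$.

**2. Contraction.** Put $B_\theta=\mathcal AI_NJ_\theta$ and $r_t=\mathcal A(I_Nu_{\theta_t}-p^*)$. On $\mathcal A\mathcal P_N$, the spectrum of $\eta B_{\theta_0}B_{\theta_0}^*$ lies in $[\alpha,1]$ for some $\alpha\succ1$. With $\bar B_t$ the average of $B_\theta$ along a step,
$$r_{t+1}=(I-\eta\bar B_tB_{\theta_t}^*)\,r_t .$$
Within the ball in (4), the matrix differs from $I-\eta B_{\theta_0}B_{\theta_0}^*$ by $\prec m^{-3/8}$. So $\|r_{t+1}\|\le(1-\alpha/2)\|r_t\|$ there.

The step lengths then sum to $\prec1$, and by induction the iterates never leave the ball. After $O(\alpha^{-1}\log(1/\varepsilon))\prec1$ steps, $\|I_Nu_{\theta_t}-p^*\|\le\varepsilon/2$. This proves (a).

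**3. Lower bound.** Now take $\tau=\log^{-D}(1/\varepsilon)$. Lemma B.7 applies to the plain MLP at this scale. For all $j$ and $k$, there is $k'$ such that
$$\|I_Nv-v\|_{H^k}\le CN^{-j}\|v\|_{H^{k'}}.$$
With $j\ge6D$, the hat changes $u_{\theta_0}$ and $J$ by $\prec\tau^3$ in every $H^k$. So (S), (E) and (D) persist.

Condition (R) persists as well. Indeed, $I_N:H^{q'}\to H^q$ is uniformly bounded for large $q'$, and (4) applies with $q'$ in place of $q$. Also $I_N1=1$, so the hatted model has an additive output bias.

By Lemma B.8, the hatted model has error $\succ\tau$, and hence above $\varepsilon$, for all $t\le\tau^{-1}$. This proves (b). ∎
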